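# Softmax Policy Gradient Without Exploration or Truncation Can Need a Tower of Exponential Height in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalogiannis and Farina (2025) give polynomial guarantees for two-timescale policy gradient in zero-sum perfect-recall extensive-form games. Their softmax method forces exploration, truncates the logits, and keeps a fixed entropy bonus. We determine the worst-case cost of giving up these safeguards when gradients are exact and the fast player nearly best-responds.

For every large $n$, we construct a game of height five with $O(n)$ nodes in which softmax policy gradient, started at the uniform policy, stays $1/40$-exploitable for a number of rounds that is a *tower of $2^n$ exponentials*. This holds for all stepsizes in $(0,1]$ and every opponent that best-responds to within $2^{-8n}$. It survives an entropy bonus with coefficient up to $(n+t)^{-1/10}$ in round $t$.

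Conversely, suppose the learner uses a small constant stepsize and no bonus, and the opponent plays a best response with a strongly convex regularizer. Then the last iterate is near-optimal for the regularized objective after a tower of height $2^{O(N)}$, in every game with $N$ nodes. With exponentially small regularization of the opponent, the worst-case height is therefore $2^{\Theta(N)}$.

## 1 Introduction

Policy gradient is an appealing way to solve imperfect-information extensive-form games (EFGs), because it updates a single policy using the returns of ordinary play. Kalogiannis and Farina (2025) explain why the nonconcavity of the objective need not defeat it. Utilities are linear in the sequence form, and this yields gradient domination once all reach probabilities are bounded below. One player learns quickly and tracks a regularized best response. The other then approximately follows the gradient of her worst-case payoff.

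Their softmax method has three safeguards: an exploration scheme, a projection that keeps the logits bounded, and entropy regularization. One may suspect that these mainly serve the analysis. Softmax policies have full support, and in finite-horizon Markov decision processes (MDPs), REINFORCE converges without forced exploration (Robertson et al., 2025). The suspicion is most natural in shallow games, where the uniform policy reaches every information set easily. We therefore ask:

> *How long does plain softmax policy gradient take to solve an EFG when the opponent best-responds?* (★)

**Shallow games are not easy.** Lower bounds for policy gradient typically accumulate delay along a long horizon. In our game the learner moves at most twice. The delay accumulates across information sets, because she cannot see which of them the opponent is targeting.

**Delays can be reused.** A best-responding opponent can lead the learner into the same traps exponentially many times. Her worst-case payoff makes almost no progress in the meantime.

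### 1.1 Contributions

We answer (★) for exact gradients and uniform initialization. We prove:

- a lower bound that is a tower of height $2^n$, in a game with $O(n)$ nodes, against every $2^{-8n}$-best response and for all stepsizes in $(0,1]$ (Theorem 3.1);
- an upper bound that is a tower of height $2^{O(N)}$ in every $N$-node game, against a regularized best response and for a small constant stepsize (Theorem 3.2).

The two bounds match for a single tuning of the method (Corollary 3.3). Against a *fixed* opponent, a learner who moves at most $D$ times needs only height $O(D^2)$ (Lemma B.2). The exponential height is thus caused by the opponent's responses.

### 1.2 Overview of Techniques

**Locks.** A lock consists of two decisions: exit or enter, and then left or right. A small reward for left, maintained for time $T$, makes right so unlikely that reversing the choice takes order $T$ further visits. If exiting is now slightly better than left, the learner visits the second decision only logarithmically often. Even a large reward for right then takes time exponential in $T$ to collect.

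**A counter.** A reward that stays available is eventually collected, so the opponent must keep moving it. We arrange $O(n)$ locks in four registers that store a counter. The opponent names a counter value, pays a fee that increases with it, and offers large rewards at the locks that encode it. His best response is the smallest value whose locks are all shut. That choice also carries tiny rewards, which shut the locks of later values. One lock yields before the others, and the counter advances. Every two advances exponentiate the elapsed time, up to polynomial distortion.

**Counting faces.** For the upper bound, we show that a regularized opponent barely moves while the objective barely increases. Against such an opponent, the learner finds an approximate best response within $O(D^2)$ exponentiations. Until she is near-optimal, each such period takes her to the optimal value of a new face of her strategy polytope. There are at most $2^N$ faces.

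### 1.3 Comparison to Related Work

The closest lower bound is due to Li et al. (2021). For softmax policy gradient in discounted MDPs, they prove a bound that is doubly exponential in the effective horizon, even with a uniform initial state distribution. It is the largest published bound for this method that we know. Like them, we chain the slow recovery of suppressed actions, an effect studied by Mei et al. (2020). Anagnostides et al. (2026) prove exponential and doubly exponential bounds for follow-the-regularized-leader in potential games.

| Work | Setting | Safeguards | Rounds |
|---|---|---|---|
| Kalogiannis and Farina (2025) | zero-sum EFG | exploration, truncation, entropy | polynomial upper bound† |
| Li et al. (2021) | discounted MDP | exploring starts | doubly exponential lower bound |
| Robertson et al. (2025) | finite-horizon MDP | none | convergence |
| This paper | zero-sum EFG, exact gradients, regularized best response | none for the learner | tower of height $2^{\Theta(N)}$ |

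Table 1: Softmax policy gradient. †In the size, $2^{\text{height}}$, the inverse accuracy, and the inverse of the smallest chance probability.

Counters protected by delay gadgets come from the policy iteration lower bounds of Friedmann (2009) and Fearnley (2010). We borrow that plan, together with the carry-save counter of circuit design. Training against a best response is the principle of exploitability descent (Lockhart et al., 2019). Its counterfactual update omits the learner's own reach probability, which our lower bound needs.

Mourrat (2026) and Ha (2026) show that descent-ascent under Polyak–Łojasiewicz conditions can fail without sufficient timescale separation. Our obstruction persists when the separation is perfect.

## 2 Preliminaries

### 2.1 Extensive-Form Games

We consider finite two-player zero-sum games with perfect recall, at most $N$ nodes, and payoffs in $[0,1]$. The *learner* (she) maximizes and moves at most $D\ge1$ times in a play. The *opponent* (he) minimizes.

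In sequence form (von Stengel, 1996), the expected payoff is $V(\mu,\nu)=\mu^\top\mathbf R\nu$. Here $\mu(s,a)$ is the product of the learner's action probabilities up to and including action $a$ at information set (infoset) $s$. Her *exploitability* is

$$\operatorname{expl}(\mu):=\max_{\mu'}\min_\nu V(\mu',\nu)-\min_\nu V(\mu,\nu).$$

It is a lower bound on the duality gap of every profile containing $\mu$. We call $\nu$ an *$\epsilon$-best response* to $\mu$ if $V(\mu,\nu)\le\min_{\nu'}V(\mu,\nu')+\epsilon$.

### 2.2 Policy Gradient

The learner plays $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, with sequence form $\mu_\theta$. Write $\mu_t:=\mu_{\theta_t}$. In round $t$ the opponent chooses $\nu_t$, and she updates

$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\eta_t\nabla_\theta\big[V(\mu_\theta,\nu_t)+\beta_tH(\mu_\theta,\nu_t)\big]_{\theta=\theta_t}.\tag{PG}$$

The optional bonus $H$ is the expected sum of her policy's entropies at the infosets visited in a play. Up to sign, it is the unweighted bidilated regularizer of Liu et al. (2025).

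We write $g^{(k)}$ for the $k$-fold iterate of a function $g$, and set $\operatorname{Tow}(k):=\exp^{(k)}(1)$.

## 3 Main Results

### 3.1 The Counter Game

Fix a large $n$, and set $\delta:=4^{-n}$ and $m:=16n+4$. We define a game $\Gamma_n$.

**Locks.** A *lock* is a pair of infosets of the learner. At the first she *exits* or *enters*. If she enters, she plays *left* or *right*. She observes only which lock she is at and her own move.

There are four *registers* $r\in\{0,1,2,3\}$. Each has one *trigger* lock and $4n$ *data* locks $(r,j,v)$, where $j\in\{1,\dots,2n\}$ and $v\in\{0,1\}$. These $m$ locks are called *ordinary*.

Two further locks, *fuse 0* and *fuse 1*, start the process. In fuse $i$ the action left has $K_i$ identical copies, where $K_0:=10^5n$ and $K_1:=2000K_0$.

**The counter.** Read a word $w\in\{0,1\}^{2n}$ as $n$ *digits* $(v_i,c_i)\in\{0,1\}^2$, for $0\le i<n$. Its value is $\operatorname{val}(w):=\sum_i2^i(v_i+c_i)$. Define its successor $w^+$ by

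$$v_i^+:=v_i\oplus c_i,\qquad c_0^+:=1,\qquad c_{i+1}^+:=v_ic_i\quad(i<n-1).$$

Every bit of $w^+$ depends on at most one digit of $w$. Since $v_i+c_i=v_i^++2v_ic_i$, we have $\operatorname{val}(w^+)=\operatorname{val}(w)+1$ whenever $\operatorname{val}(w)<2^n$.

The opponent's pure strategies will be $\omega_0$, $\omega_1$, and the pairs $(r,w)$. Each has a level, a successor, and a set of locks that it *tests*:

| $\omega$ | $\operatorname{lev}(\omega)$ | successor $\omega^+$ | tested set $F(\omega)$ |
|---|---|---|---|
| $\omega_0$ | $0$ | $\omega_1$ | fuse 0 |
| $\omega_1$ | $1$ | $(0,0^{2n})$ | fuse 1 |
| $(r,w)$ | $2+r+4\operatorname{val}(w)$ | $(r+1,w)$ if $r<3$, else $(0,w^+)$ | trigger of $r$ and all $(r,j,w_j)$ |

Put $\omega_{k+1}:=\omega_k^+$, $F_k:=F(\omega_k)$, and $M:=2^{n+1}$. Then $\operatorname{lev}(\omega_k)=k$ for $k\le M+3$. We regard the fuses as the triggers of $F_0$ and $F_1$.

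**Payoffs.** Against $\omega$, each ordinary lock is in one of the following *modes*.

| mode | applies to | exit | left | right |
|---|---|---|---|---|
| test | the trigger of $F(\omega)$ | $\delta^3$ | $0$ | $0.9$ |
| test | data locks of $F(\omega)$ | $\delta$ | $0$ | $0.9$ |
| park | $F(\omega^+)$ | $2\delta$ | $\delta$ | $0$ |
| wind | $F(\omega^{++})$ | $0$ | $2\delta$ | $\delta$ |
| release | all others | $0$ | $\delta$ | $2\delta$ |

Fuse $i$ pays $1/12$ for exit and $0$ for left. For right it pays $0.9$ if $\omega=\omega_i$, and $0.6$ otherwise.

**The tree.**

1. The opponent chooses $\omega_0$, $\omega_1$, or a register $r$.
2. Chance chooses each fuse with probability $1/4$, each ordinary lock with probability $1/(4m)$, and each of $n$ *fee branches* with probability $1/(4n)$.
3. If the opponent chose a register, he is told only an index $i$, and he announces a digit $(v_i,c_i)$. On fee branch $i$, the index is $i$. At a lock, it is the index of the digit that determines the lock's mode given $r$, or $0$ if no digit matters.
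4. At a lock, the learner plays and is paid as above. On fee branch $i$ she receives $4\delta\big(2+r+4n2^i(v_i+c_i)\big)$, or $4\delta j$ if the opponent chose $\omega_j$.

The game has perfect recall, height five, and $O(n)$ nodes. Its payoffs are rationals in $[0,1]$ with $O(n)$ bits. The opponent's reduced pure strategies are exactly those listed, and every $\nu$ is a mixture of them.

### 3.2 A Tower of Exponential Height

**Theorem 3.1.** *For all sufficiently large $n$, run* (PG) *on $\Gamma_n$ with any $\eta_t\in(0,1]$ and $0\le\beta_t\le(n+t)^{-1/10}$. Suppose each $\nu_t$ is a $2^{-8n}$-best response to $\mu_t$. Then*

$$\operatorname{expl}(\mu_t)\ge\tfrac1{40}\qquad\text{for every }t\le\operatorname{Tow}(2^n).$$

The proof is in Appendix A. The theorem covers exact best responses with any tie-breaking, as well as sufficiently weakly regularized ones. Every game parameter in the bound of Kalogiannis and Farina (2025, Theorem H.2) is polynomial in $n$ on $\Gamma_n$.

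### 3.3 A Matching Upper Bound

Let $\psi$ be continuous and $1$-strongly convex in the Euclidean norm on the opponent's sequence-form polytope. Let $\Omega:=\max\psi-\min\psi$. For $\tau\in(0,1]$, define

$$\Phi(\mu):=\min_\nu\{V(\mu,\nu)+\tau\psi(\nu)\},$$

and let $\nu(\mu)$ be the minimizer. It is a $\tau\Omega$-best response.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. In any game of Section 2.1, run* (PG) *with $\beta_t=0$, $\nu_t=\nu(\mu_t)$, and a constant stepsize $0<\eta\le\tau/(5N^4)$. For every $\epsilon\in(0,1)$ and every*

$$t\ge\exp^{(CD^22^N)}\big(1/(\eta\epsilon)\big),$$

*we have $\Phi(\mu_t)\ge\max\Phi-\epsilon$, and hence $\operatorname{expl}(\mu_t)\le\epsilon+\tau\Omega$.*

The proof is in Appendix B.

**Corollary 3.3.** *In Theorem 3.2, take $\psi=\frac12\|\cdot\|^2$, $\tau=2^{-N}$, and $\eta=\tau/(5N^4)$. Let $\mathcal T(N)$ be the worst case, over games with at most $N$ nodes, of the first round with exploitability below $1/40$. There are constants $c_1,c_2>0$ such that, for all large $N$,*

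$$\operatorname{Tow}\big(2^{\lfloor c_1N\rfloor}\big)\le\mathcal T(N)\le\operatorname{Tow}\big(2^{\lceil c_2N\rceil}\big).$$

*Proof.* Here $\tau\Omega\le N2^{-N}$. The upper bound is Theorem 3.2 with $\epsilon=1/100$. For small $c_1$ and $n=\lfloor c_1N\rfloor$, the game $\Gamma_n$ has at most $N$ nodes and $\tau\Omega\le2^{-8n}$. Theorem 3.1 then gives the lower bound. ∎

## 4 Discussion

Hidden concavity suffices for plain softmax policy gradient to converge against a regularized best response. It does not give an elementary running time, even in games of constant height. In particular, the polynomial guarantee of Kalogiannis and Farina cannot be extended to a slow player who drops exploration and truncation and anneals her entropy bonus as in Theorem 3.1.

**Limitations and future directions.** We remove exploration and truncation together, so we do not show that each is necessary on its own. The lower bound concerns individual iterates with exact gradients. It does not cover averaged iterates, sampled gradients, or natural policy gradient. Its exponential height uses exponentially small payoff differences. For an opponent of accuracy $\xi$, it gives height of order $\xi^{-1/8}$, in a game with $O(\log(1/\xi))$ nodes. It would be interesting to find the exact cost of keeping only one safeguard.

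# Appendix

## A Proof of the Lower Bound

Throughout, $n$ is large enough to absorb absolute constants. The theorem concerns finitely many rounds, so we may change the later ones and assume $\sum_t\eta_t=\infty$.

### A.1 The Dynamics of One Lock

Fix a lock. Let $p$ be the probability of entering and $q$ the probability of right after entering. Let $x:=\log\frac p{1-p}$ and $z:=\log\frac q{1-q}$. The lock is *shut* if $pq\le\delta$ and *open* if $p,q\ge\frac12$.

Let $K$ be its number of copies of left, so $K=1$ for an ordinary lock. By symmetry, the copies keep equal logits. Put $\kappa:=\frac12(1+1/K)\in[\frac12,1]$. Put $h:=\eta_t/(2m)$ for an ordinary lock and $h:=\eta_t/2$ for a fuse.

Let $r_E,r_L,r_R$ be the lock's payoffs averaged over $\nu_t$. Differentiating gives the one-round increments

$$\Delta x=h\,p(1-p)(a+qb),\qquad \Delta z=\kappa h\,pq(1-q)\,b,\tag{1}$$

where

$$a:=r_L-r_E+\beta_t\big(\log K-\log(1-q)-x\big),\qquad b:=r_R-r_L-\beta_t(z+\log K).$$

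Define $G(x):=2x+2\sinh x$, $X:=G(x)$, and $Y:=G(z)$. Then $G'(x)=1/(p(1-p))\ge e^{|x|}$ and $|G''|\le G'$. If $|a+qb|\le1$ and $|b|\le1$, then $|\Delta x|,|\Delta z|\le\frac14$. The mean value theorem then gives

$$\Delta X=\lambda h(a+qb),\qquad\Delta Y=\lambda'\kappa hpb,\qquad\lambda,\lambda'\in[\tfrac12,2].\tag{2}$$

This condition holds in every round, by induction. If it holds before round $t$, then $|X|,|Y|\le2K_1+2t$, so $|x|,|z|=O(\log(n+t))$. The entropy terms in $a$ and $b$ are then $O\big((n+t)^{-1/10}\log(n+t)\big)\le1/100$. Lock payoffs lie in $[0,0.9]$, so the condition holds in round $t$. The same estimate bounds the entropy terms by $\delta^4$ when $t\ge\delta^{-50}$.

From the definition of $G$ and the inequality $2|x|\le e^{|x|}$,

$$\frac1{2+|X|}\le p\le\frac2{2+|X|}\qquad\text{if }X\le0.\tag{3}$$

The same holds for $q$ and $Y$.

The *time* of round $t$ is $\sum_{i<t}\eta_i/(2m)\le t$. A lock's *own time* is the sum of its steps $h$. Own time equals time for an ordinary lock, and runs $m$ times faster for a fuse. By (2), an ordinary lock has $|X|,|Y|\le2T$ at time $T$.

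**Lemma A.1** (Tested locks). *Let $\delta^3/2\le\gamma\le1/16$. Suppose a lock starts with $p=p_0\le\frac12$ and $Y=-B$, where $\gamma B\ge1000\log(1/\delta)$. Suppose that in every later round,*

$$-2\gamma\le a\le-\gamma,\qquad\tfrac12\le b\le1.$$

*Let $u$ denote elapsed own time, and let $u^*$ be its first value with $q\ge\frac12$. Then:*

1. *The lock is open by $u=e^{18\gamma B}/p_0$ and stays open.*
2. *$u^*\ge e^{\gamma B/16}$.*
3. *For $u\le u^*$, we have $pq\le\max\{\delta,\ \min(4/B,\ 8/(\gamma u))\}$.*

*Proof.* By (2), $hp/8\le\Delta Y\le2hp$. In particular, $q$ increases.

*Part 1.* The sum of $hp$ over the rounds before $u^*$ is at most $8B+1$. Since $\Delta x\ge-2\gamma hp$, the logit $x$ falls by at most $17\gamma B$ in this period. Thus $p\ge p_0e^{-17\gamma B}$ through $u^*$, and $u^*\le9Be^{17\gamma B}/p_0$.

From $u^*$ on, $a+qb\ge1/8$, so $X$ rises at rate at least $1/16$. By (3), it starts from at least $-2e^{17\gamma B}/p_0$. The lock is therefore open by $(9B+33)e^{17\gamma B}/p_0\le e^{18\gamma B}/p_0$. Both $p$ and $q$ keep increasing.

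*Part 2.* Let $u'\le u^*$ be the first elapsed time with $Y>-B/2$. Before $u'$, we have $q\le4/B\le\gamma/2$, so $-2\gamma\le a+qb\le-\gamma/2$. Hence $p$ stays at most $\frac12$, and

$$\Delta x\le-\gamma hp/4,\qquad -h/4\le\Delta X\le-\gamma h/4.$$

The sum of $hp$ before $u'$ is at least $B/4$. So $x$ falls by at least $\gamma B/16$, and $X$ falls by at least $e^{\gamma B/16}-1$. It follows that $u'\ge4(e^{\gamma B/16}-1)\ge e^{\gamma B/16}$.

*Part 3.* Before $u'$, we have $q\le4/B$, and (3) gives $p\le8/(\gamma u)$. Between $u'$ and $u^*$, the logit $x$ can rise only in rounds with $\gamma/2<q<\frac12$. In those rounds, (1) gives $\Delta x\le hpqb\le4\Delta z$. Their increments $\Delta z$ total at most $\log(2/\gamma)+\frac14$. So on $[u',u^*]$,

$$x\le-\gamma B/16+4\log(2/\gamma)+1\le\log\delta,$$

and $p\le\delta$. ∎

If the hypotheses on $a$ and $b$ hold only up to some round, the conclusions apply up to that round.

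An ordinary lock is *held* in a mode if $a$ and $b$ are within $13\delta^4$ and $5\delta^3$, respectively, of that mode's values of $r_L-r_E$ and $r_R-r_L$. Across modes, these values vary by at most $3\delta$ and $1$. So after time $\delta^{-50}$, if the opponent plays $\omega$ with probability at least $1-4\delta^3$, every ordinary lock is held in the mode that $\omega$ assigns to it.

**Lemma A.2** (Untested locks). *An open lock held in release mode stays open. If an ordinary lock is held in one mode from time $T\ge\delta^{-50}$ to time $S\ge T^2$, then at time $S$:*

- *in release mode, $X,Y\ge\delta S/10$;*
- *in wind mode, $Y\le-\delta S/10$;*
- *in park mode, $X\le-\delta S/10$ and $Y$ has not increased; moreover $Y\ge-70T$ if $\log S\le T$.*

*Proof.* In release and wind modes, $a+qb\ge\delta/2$. Thus $X$ rises at rate at least $\delta/4$, and it is nonnegative from time $T':=T+8T/\delta$ on. We have $b\ge\delta/2$ in release mode and $b\le-\delta/2$ in wind mode. So $Y$ always moves in the stated direction, and from $T'$ on it does so at rate at least $\delta/8$. The bounds follow because $|X|,|Y|\le2T$ initially and $T'/S\le9\delta^{49}$.

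In park mode, $a+qb\le-\delta/2$ and $-2\delta\le b\le0$. The first two claims follow in the same way. At time $u\ge T'$, (3) gives $p\le8/(8+\delta(u-T'))$. Comparison with an integral yields

$$\sum hp\le1+\frac8\delta(T+\log S).$$

Since $|\Delta Y|\le4\delta hp$, we obtain $Y\ge-2T-4\delta-32(T+\log S)\ge-70T$. ∎

### A.2 The Opponent's Responses

**Lemma A.3.** *Suppose all locks of $F_k$ are shut, where $k\le M+1$. Then the learner's exploitability is at least $1/40$. Moreover, a $\delta^4$-best response puts total probability at most $4\delta^3$ on strategies that have level above $k$ or test an open lock.*

*Proof.* By construction,

$$4V(\mu,\omega)=f(\mu)+4\delta\operatorname{lev}(\omega)+\Pi(\mu,\omega)+\Xi(\mu,\omega).$$

Here $f(\mu)\le1.2$ is the sum of the two fuse payoffs with right valued at $0.6$. The term $\Xi\in[0,2\delta]$ collects the small payoffs of the ordinary locks. The remaining term is

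$$\Pi(\mu,\omega_i)=0.3\,(pq)_{\text{fuse }i}\quad(i=0,1),\qquad \Pi(\mu,(r,w))=\frac{0.9}m\sum_{\ell\in F(r,w)}(pq)_\ell.$$

Thus $4V(\mu,\omega_k)\le f(\mu)+4\delta k+3\delta$.

If $\omega$ tests an open lock, then $\Pi\ge1/(5m)\ge4\delta(k+1)$. In that case, and also when $\operatorname{lev}(\omega)>k$, we get $V(\mu,\omega)\ge V(\mu,\omega_k)+\delta/4$. Markov's inequality gives the probability bound.

Always entering and playing right guarantees $4V\ge1.2+0.9/8$, because $(2n+1)/m\ge1/8$. On the other hand, $4V(\mu,\omega_k)\le1.21$. The difference exceeds $0.1$. ∎

Note that $\delta^4=2^{-8n}$. For $k\ge2$, call the learner's policy *$k$-guarded* if the following locks are open: both fuses, the trigger of $F_{k-1}$, and every ordinary lock outside $F_{k-1}\cup F_k\cup F_{k+1}\cup F_{k+2}$.

**Lemma A.4.** *Against a $k$-guarded policy, every pure strategy other than $\omega_k,\omega_{k+1},\omega_{k+2}$ tests an open lock.*

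*Proof.* The strategies $\omega_0$ and $\omega_1$ test open fuses. Consider a strategy $(r,w)$, and note that no two of $F_{k-1},\dots,F_{k+2}$ lie in the same register.

Suppose $r$ is the register of $\omega_i$ for some $i\in\{k,k+1,k+2\}$. Then $w$ differs from the word of $\omega_i$ in some position $j$, and the tested lock $(r,j,w_j)$ is open.

Otherwise $r$ is the fourth register. Its trigger is the trigger of $F_{k-1}$ if $k\ge3$, and lies outside all four sets if $k=2$. In both cases it is open. ∎

### A.3 Running the Counter

Let $T_0$ be the first time that is at least $\delta^{-50}$. Let $S_k$ be the first time from $T_k$ on at which some lock of $F_k$ is not shut. Let $T_{k+1}$ be the first time from $S_k$ on at which the trigger of $F_k$ is open.

**Proposition A.5.** *For $0\le k\le M$, these times are finite, and:*

- *(a) During $[T_k,S_k)$, the opponent plays $\omega_k$ with probability at least $1-4\delta^3$.*
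- *(b) $S_k\ge T_k^2$. If $k\ge1$, then $S_k+\delta^{-3}\le\exp(\sqrt{T_k})$. If $k\ge2$, then $S_k\ge\exp(2\sqrt{T_{k-1}})$.*
- *(c) Throughout $[S_k,S_k+\delta^{-3}]$:*
  - *(c1) every ordinary lock outside $F_k\cup F_{k+1}\cup F_{k+2}$ is open;*
  - *(c2) every lock of $F_{k+2}$ has $Y\le-\delta(S_k+\delta^{-3})/20$;*
  - *(c3) if $k\ge1$, every lock of $F_{k+1}$ is shut, with $X\le0$ and $-80T_k\le Y\le-\delta T_k/40$.*
- *(d) $T_{k+1}\le S_k+\delta^{-3}$.*

*Proof.* We use induction on $k$.

**Parts (a) and (b) imply (c).** Apply Lemma A.2 on $[T_k,S_k]$. During the next $\delta^{-3}$ units of time, $X$ and $Y$ move by at most $2\delta^{-3}$ at each ordinary lock, whatever the opponent does. This gives (c1) and (c2).

For (c3), parts (c2) and (d) at $k-1$ show that the locks of $F_{k+1}$ have $Y\le-\delta T_k/20$ at time $T_k$. They are then parked, and $\log S_k\le T_k$ by (b). Lemma A.2 gives the bounds on $X$ and $Y$. By (3), $q\le80/(\delta T_k)\le\delta$, so these locks are shut.

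**The cases $k=0,1$.** Against any opponent, fuse $i$ satisfies the hypotheses of Lemma A.1 from round $0$, with $\gamma=1/16$, $p_0=\frac12$, and $B\in[K_i,2K_i]$. Hence it is shut from time $T_0$ until $q$ reaches $\frac12$. That happens no earlier than time $e^{K_i/256}/m\ge e^{K_i/300}$. The fuse is permanently open by time $e^{3K_i}$. Therefore

$$T_0^2\le e^{K_0/300}\le S_0\le T_1\le e^{3K_0},\qquad T_1^2\le e^{K_1/300}\le S_1\le T_2\le e^{3K_1}.$$

Since $K_1=O(n)$ and $\sqrt{T_1}\ge\delta^{-50}$, part (b) follows.

Part (a) follows from Lemma A.3. Every strategy other than $\omega_k$ has higher level, except for $\omega_0$ when $k=1$, and then $\omega_0$ tests an open fuse.

At time $S_k$, fuse $k$ has $q\ge\frac12$ and $p>\delta$, so $X\ge-2/\delta$. From then on, $X$ rises at rate at least $1/16$. This proves (d).

**The case $k\ge2$, part (a).** By (c1) and (d) at $k-1$, the policy is $k$-guarded at time $T_k$. Consider a round before $S_k$ in which it is $k$-guarded. Lemmas A.3 and A.4 show that the opponent plays $\omega_k$ with probability at least $1-4\delta^3$. The ordinary locks required to be open are then held in release mode, so they stay open. Part (a) follows round by round.

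**Part (b).** Write $T:=T_{k-1}$. By the induction hypothesis, $T^2\le T_k\le\exp(\sqrt T)$. By (c3) at $k-1$ and by (3), each lock of $F_k$ has, at time $T_k$,

$$2\le1/p_0\le2+2T_k,\qquad \delta T/40\le B\le80T,$$

where $p_0$ is its probability of entering and $B=-Y$.

Until $S_k$, Lemma A.1 applies with $\gamma=2\delta/3$ for the data locks and $\gamma=2\delta^3/3$ for the trigger. Since $4/B\le\delta$, each lock stays shut until its $q$ reaches $\frac12$. Measuring time from $T_k$, we obtain the following for as long as the test continues:

- The data locks stay shut for at least $\exp(\delta^2T/960)$.
- The trigger stays shut for at least $\exp(\delta^4T/960)$.
- The trigger is open within $(2+2T_k)\exp(960\delta^3T)\le\exp(1000\delta^3T)$.

Since $1000\delta^3<\delta^2/960$, the trigger is the first lock that ceases to be shut. Hence

$$\exp(\delta^4T/960)\le S_k-T_k\le\exp(1000\delta^3T),$$

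and at time $S_k$ the trigger has $q\ge\frac12$ and $p>\delta$. Using $T\ge\delta^{-50}$, we conclude that

$$S_k\ge\exp(2\sqrt T)\ge T_k^2,\qquad S_k+\delta^{-3}\le e^T\le\exp(\sqrt{T_k}).$$

This proves (b), and with it (c).

**Part (d).** By (c), throughout $[S_k,S_k+\delta^{-3}]$ the policy is $k$-guarded and $F_{k+1}$ is shut. Apply Lemma A.3 with index $k+1$, together with Lemma A.4. The opponent plays in $\{\omega_k,\omega_{k+1}\}$ with probability at least $1-4\delta^3$.

The first of these strategies tests the trigger of $F_k$, and the second releases it. So while $q\ge\frac12$, this trigger has $a+qb\ge\delta/2$ and $b\ge\delta/2$. Its $q$ therefore stays at least $\frac12$. Its $X$ starts from at least $-2/\delta$ and rises at rate at least $\delta/4$. It opens within $8/\delta^2+1\le\delta^{-3}$. ∎

**Proof of Theorem 3.1.** Before time $T_0$, both fuses have $q\le\frac12$, so $4V(\mu_t,\omega_0)\le0.75+2\delta$. The proof of Lemma A.3 shows that four times the game value exceeds $1.3$. Hence the exploitability exceeds $1/40$ in this period.

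During $[T_k,S_k)$, the set $F_k$ is shut. During $[S_k,T_{k+1})$, the set $F_{k+1}$ is shut. This follows from (c3) and (d) when $k\ge1$, and from the analysis of the fuses when $k=0$. By Lemma A.3, the exploitability is at least $1/40$ until time $T_M$.

Finally, (b) gives $\sqrt{T_{k+1}}\ge\exp(\sqrt{T_{k-1}})$ for $k\ge2$. Since $\sqrt{T_2}\ge e$, we get $T_M>\sqrt{T_M}\ge\operatorname{Tow}(M/2)=\operatorname{Tow}(2^n)$. Round $t$ has time at most $t$, which completes the proof. ∎

## B Proof of the Upper Bound

In this appendix $\beta_t=0$ and $\eta_t=\eta\le1$. Let $\sigma(s)$ be the learner's sequence leading to infoset $s$. Define the counterfactual values and advantages by

$$Q(s,a):=(\mathbf R\nu)_{s,a}+\sum_{s':\,\sigma(s')=(s,a)}v(s'),\qquad v(s):=\sum_a\pi(a|s)Q(s,a),\qquad A(s,a):=Q(s,a)-v(s).$$

By perfect recall, $Q$ and $v$ lie in $[0,1]$. Telescoping over the tree gives the performance difference identity (cf. Kakade and Langford, 2002), and differentiating it gives the policy gradient:

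$$V(\mu',\nu)-V(\mu_\theta,\nu)=\sum_{s,a}\mu'(s,a)A(s,a),\qquad\frac{\partial V(\mu_\theta,\nu)}{\partial\theta_{s,a}}=\mu_\theta(s,a)A(s,a).\tag{4}$$

### B.1 Learning Against a Nearly Fixed Opponent

Fix an infoset $s$, and put

$$w_t(a):=e^{-\theta_{t,s,a}},\qquad Z_t:=\sum_ae^{\theta_{t,s,a}},\qquad c_t:=\frac{\eta\,\mu_t(\sigma(s))}{Z_t},\qquad C_t(s):=\sum_{i<t}c_i.$$

The logits at $s$ always sum to zero, so $Z_t\ge1$ and $C_t(s)\le t$. We have $\pi_t(a|s)w_t(a)=1/Z_t$, and each logit moves by at most $1$ per round. So (4) gives

$$w_{t+1}(a)=w_t(a)-\lambda_{t,a}\,c_t\,A_t(s,a),\qquad\lambda_{t,a}\in[\tfrac12,2].\tag{5}$$

In particular, $w_t(a)\le1+2C_t(s)$.

**Lemma B.1.** *Let $E(y):=Ne^{2Ny}$. Against any opponent, $\eta t\le E^{(D)}(C_t(s))$ for all $s$ and $t$.*

*Proof.* Let $\Lambda_t(s):=\sum_{i<t}\eta\mu_i(\sigma(s))=\sum_{i<t}c_iZ_i$. Since $e^{\theta_{s,a}}=\prod_{a'\ne a}w(a')$, we have $Z_i\le N(1+2C_i(s))^{N-1}$. Hence

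$$\Lambda_t(s)\le N(1+2C_t(s))^N\le E(C_t(s)).$$

If $\sigma(s')=(s,a)$, then

$$\Lambda_t(s')=\sum_{i<t}\frac{c_i}{w_i(a)}\ge\sum_{i<t}\frac{c_i}{1+2C_i(s)}\ge\tfrac12\log(1+2C_t(s)).$$

Combining the two displays gives $\Lambda_t(s)\le E(\Lambda_t(s'))$. At an infoset where the learner makes her first move, $\Lambda_t=\eta t$. Iterating along the path to $s$ proves the lemma. ∎

Set

$$\xi:=\tfrac12\epsilon(8N)^{-2N},\qquad\Psi(T):=\big\lceil\eta^{-1}E^{(D)}\big(3(1+T)/\xi\big)\big\rceil.$$

For $y\ge\max\{10,N\}$ we have $E(y)\le\exp^{(2)}(y)$. Therefore

$$\Psi(T)\le\exp^{(2D+2)}(T)\qquad\text{for }T\ge\bar T:=\max\{10,N,1/\eta,1/\xi\}.\tag{6}$$

**Lemma B.2.** *Suppose $t_1\ge\Psi^{(D)}(t_0)$ and $\|\mathbf R(\nu_t-\nu_{t_0})\|_\infty\le\xi$ for $t_0\le t\le t_1$. Then $V(\mu_{t_1},\nu_{t_1})\ge\max_\mu V(\mu,\nu_{t_1})-\epsilon$.*

*Proof.* Let $Q^*$ and $v^*$ be the optimal counterfactual values against $\nu_{t_0}$. Fix $s$, and suppose that $|Q_t(s,a)-Q^*(s,a)|\le\chi$ for all $a$ and all $t\in[T,t_1]$, where $\chi\ge\xi$. We claim that

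$$|v_t(s)-v^*(s)|\le61N\chi\qquad\text{for }t\in[\Psi(T),t_1].\tag{7}$$

Let $g_a:=v^*(s)-Q^*(s,a)\ge0$ and $\bar g_t:=\sum_a\pi_t(a|s)g_a$. Then $|A_t(s,a)-(\bar g_t-g_a)|\le2\chi$. Put

$$W:=1+2C_T(s),\qquad C':=C_t(s)-C_T(s),\qquad W':=W+4\chi C'.$$

Summing (5) for an action $a^*$ with $g_{a^*}=0$ gives

$$0<w_t(a^*)\le W'-\tfrac12\sum_{T\le i<t}c_i\bar g_i.$$

So $w_t(a^*)\le W'$ and $\sum c_i\bar g_i\le2W'$. Summing (5) for an arbitrary action now gives

$$w_t(a)\ge\tfrac12g_aC'-2\sum_{T\le i<t}c_i\bar g_i-4\chi C'\ge\tfrac12g_aC'-5W'.$$

Average this inequality over $\pi_t(\cdot|s)$, using $\pi_t(a|s)w_t(a)=1/Z_t\le w_t(a^*)$. The result is $\bar g_t\le2(N+5)W'/C'$.

For $t\ge\Psi(T)$, Lemma B.1 gives $C_t(s)\ge3(1+T)/\xi$, so $C'\ge W/\chi$. Then $\bar g_t\le10(N+5)\chi$, which proves (7).

Now apply (7) upward from the learner's last decisions, starting with $\chi=\xi$ and $T=t_0$. Each layer replaces $T$ by $\Psi(T)$, and replaces $\chi$ by at most $\xi+61N^2\chi\le(8N)^2\chi$. After $D\le N$ layers,

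$$\big|V(\mu_{t_1},\nu_{t_1})-\max_\mu V(\mu,\nu_{t_0})\big|\le\epsilon/2.$$

Replacing $\nu_{t_0}$ by $\nu_{t_1}$ changes the maximum by at most $N\xi\le\epsilon/2$. ∎

For a fixed opponent, Lemma B.2 and (6) give the bound $\exp^{(O(D^2))}(N+1/(\eta\epsilon))$ mentioned in Section 1.1.

### B.2 Slow Progress Keeps the Opponent Nearly Fixed

From now on, assume the hypotheses of Theorem 3.2. Put $J(\theta):=\Phi(\mu_\theta)$ and $L:=5N^4/\tau$.

Each coordinate of $\mu_\theta$ has gradient norm at most $\sqrt{2N}$ and Hessian norm at most $3N$. The entries of $\mathbf R$ are nonnegative and sum to at most $N$. By strong convexity, $\nu(\cdot)$ is $(N/\tau)$-Lipschitz. By Danskin's theorem, $\nabla\Phi(\mu)=\mathbf R\nu(\mu)$.

It follows that both $\theta\mapsto\nu(\mu_\theta)$ and $\nabla J$ are $L$-Lipschitz, and that (PG) is gradient ascent on $J$. Since $\eta\le1/L$,

$$J(\theta_{t+1})-J(\theta_t)\ge\tfrac\eta2\|\nabla J(\theta_t)\|^2.\tag{8}$$

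Also, $\max\Phi-\min\Phi\le1$.

A *support pattern* $U$ selects a nonempty set of actions at each infoset of the learner. There are at most $2^N$ patterns. Let $\mu_U$ maximize $\Phi$ among policies supported in $U$. Write $\Phi_U:=\Phi(\mu_U)$ and $\nu_U:=\nu(\mu_U)$.

**Lemma B.3.** *If $0<\alpha\le1/N$ and $\|\nabla J(\theta)\|\le\alpha^{N+1}$, then some pattern $U$ satisfies*

$$|J(\theta)-\Phi_U|\le N\alpha,\qquad\|\nu(\mu_\theta)-\nu_U\|\le2\sqrt{N\alpha/\tau}.$$

*Proof.* Let $U$ consist of the actions that have probability at least $\alpha$ under $\pi_\theta$, and let $\nu:=\nu(\mu_\theta)$.

Every sequence used by $\mu_U$ has $\mu_\theta(s,a)\ge\alpha^N$, and hence $|A(s,a)|\le\alpha$. By (4), $V(\mu_U,\nu)-V(\mu_\theta,\nu)\le N\alpha$. Strong convexity gives

$$\Phi_U+\tfrac\tau2\|\nu-\nu_U\|^2\le V(\mu_U,\nu)+\tau\psi(\nu)\le J(\theta)+N\alpha.$$

Conversely, move the probability of all actions outside $U$ onto $U$. Against any opponent, this changes the play with probability at most $N\alpha$. Thus $\Phi_U\ge J(\theta)-N\alpha$. Both claims follow. ∎

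Set

$$r:=\frac{\xi}{2^{N+3}N},\qquad\zeta:=\Big(\frac{\tau r^2}{4N}\Big)^{N+1},\qquad\rho:=\frac{\zeta\xi}{4NL}.$$

**Lemma B.4.** *If $J(\theta_{t_1})-J(\theta_{t_0})\le\rho$, then $\|\mathbf R(\nu_t-\nu_{t_0})\|_\infty\le\xi$ for $t_0\le t\le t_1$.*

*Proof.* Let $d_t:=\|\nu_t-\nu_{t_0}\|$. The segments joining $d_t$ to $d_{t+1}$, for $t_0\le t<t_1$, cover $[0,\max_td_t]$. We bound the measure of their union.

Suppose $\|\nabla J(\theta_t)\|\le\zeta$. By Lemma B.3, $\nu_t$ lies within $r$ of some $\nu_U$. It moves by at most $L\eta\zeta\le r$ in that round. So the segments of all such rounds lie in $2^N$ intervals of length $4r$, whose total length is $\xi/(2N)$.

By (8), the remaining segments have total length at most

$$\frac L\zeta\sum_{t_0\le t<t_1}\eta\|\nabla J(\theta_t)\|^2\le\frac{2L\rho}\zeta=\frac\xi{2N}.$$

Hence $d_t\le\xi/N$. Since $\|\mathbf R\|\le N$, the lemma follows. ∎

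### B.3 Counting the Periods

**Proof of Theorem 3.2.** Let $\alpha:=\rho/(3N)$. Call a round *quiet* if $\|\nabla J(\theta_t)\|\le\alpha^{N+1}$. By (8), at most $P:=2/(\eta\alpha^{2N+2})$ rounds are not quiet.

Let $t_0$ be the first quiet round that is at least $\bar T+P$. Let $t_{j+1}$ be the first quiet round that is at least $\Psi^{(D)}(t_j)$. By Lemma B.3, each $J(\theta_{t_j})$ is within $\rho/3$ of $\Phi_{U_j}$ for some pattern $U_j$.

Two of the patterns $U_0,\dots,U_{2^N}$ coincide. Since $J(\theta_t)$ is nondecreasing, some $j<2^N$ satisfies $J(\theta_{t_{j+1}})-J(\theta_{t_j})\le\rho$. Apply Lemmas B.4 and B.2 to this period. For $t=t_{j+1}$ and every $\mu$,

$$\Phi(\mu)\le V(\mu,\nu_t)+\tau\psi(\nu_t)\le\Phi(\mu_t)+\epsilon.$$

By (8), the bound $\Phi(\mu_t)\ge\max\Phi-\epsilon$ persists in all later rounds.

It remains to bound $t_{2^N}$. By (6), $t_{j+1}\le\exp^{(2D^2+2D+1)}(t_j)$. Since $N$, $1/\tau$ and $L$ are all at most $1/\eta$, the definitions give $t_0\le\exp^{(O(1))}(1/(\eta\epsilon))$. Therefore

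$$t_{2^N}\le\exp^{(CD^22^N)}\big(1/(\eta\epsilon)\big)$$

for an absolute constant $C$.

Finally, $\Phi(\mu)-\min_\nu V(\mu,\nu)$ lies between $\tau\min\psi$ and $\tau\max\psi$ for every $\mu$. Hence $\operatorname{expl}(\mu_t)\le\epsilon+\tau\Omega$. ∎
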